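# On the Optimal Generalization Rate of Group Relative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a PAC-Bayes bound for the clipped surrogate of Group Relative Policy Optimization (GRPO) that consists of a single variance term. It holds under Markov sampling and at all outer iterations at once. It contains no Rademacher complexity and requires neither bounded returns nor bounded importance ratios. It also covers advantages divided by the group's standard deviation, with no lower bound on the reward variance.

For standardized advantages we determine the worst-case gap up to universal constants. Take $N$ trajectories in groups of size $G$, mixing time $t$, ratio scale $w$, and $2^d$ policies. Let $\kappa$ be the reward range divided by the smallest spacing between reward levels. The gap is then of order

$$w\min\Big\{1,\sqrt{\frac{td+\min(\kappa^2t,G)\min(d,N/G)}{N}}\Big\}.$$

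The main new tool is a deterministic stability inequality for group advantages.

## 1 Introduction

GRPO (Shao et al., 2024) trains a language model by sampling several responses to a prompt and scoring each against the rest of its group. It then maximizes a clipped surrogate on that batch. The trained policy depends on the batch, so its empirical surrogate may overstate its population value.

The anonymous manuscript *On Computation and Generalization of Group Relative Policy Optimization*, cited here as [CG], studies this gap under Markov dependence. Its main theorem (Theorem 2) states the bound

$$2\widehat{\mathcal R}_M(\mathcal F_{\rm rel})+\sqrt{\frac{2(1+\eta)t_{\rm mix}\sigma_R^2(1-\frac1G)(\mathrm{KL}+\ln\frac2\delta)}{N}}+\frac{(1+\eta)B(\mathrm{KL}+\ln\frac2\delta)}{N}.\tag{1}$$

Here $\sigma_R^2$ is the return variance, $B$ bounds the returns, and $\eta$ is a tuning parameter. Theorem 8 of [CG] is a multi-iteration version.

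The first term of (1) is a Rademacher complexity of the whole policy class, which no choice of posterior reduces. The last term multiplies the KL divergence by the full return range. The bound also treats only mean-centred advantages, whereas the original algorithm divides them by the group's standard deviation. That step is hard to analyse. With binary rewards, the first success in a group receives advantage $\sqrt{G-1}$, so a bounded-differences argument loses a factor $G$ in sample size.

**Notation.** A batch has $N=MG$ trajectories in $M$ groups of size $G\ge2$. The prior and posterior on policy parameters are $\Pi$ and $Q$. We write $\mathrm{KL}=\mathrm{KL}(Q\|\Pi)$ and $L=\ln(5/\delta)$ for $\delta\in(0,1)$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $a_\pm=\max(\pm a,0)$. All functions are assumed jointly measurable.

**Our contributions.**

- **Stability of advantages.** When some trajectories are replaced, their own advantages control the total change in all the other advantages. The constant does not depend on $G$ (Lemma 1).
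- **A one-term bound.** Theorem 2 has no counterpart of the first or third term of (1), and Theorem 4 extends it to all iterations. In the variables of (1), the return range multiplies only the confidence term (Corollary 1).
- **Standardized advantages.** Binary rewards incur no loss in $G$, whatever the success probabilities. Theorem 3 gives the rate for general rewards.
- **Matching lower bounds.** The centred and standardized rates are optimal jointly in sample size, group size, mixing time, complexity and reward resolution (Theorem 5).

**Road-map.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, which are proved in the Appendix.

## 2 Related Works

### 2.1 Theoretical Analysis of GRPO

Zhou et al. (2026) identify the GRPO gradient as a U-statistic and analyse its mean squared error. Panaganti et al. (2026) prove bounded-difference and variance estimates for the standardized gradient, with a fixed positive stabilizer in the denominator. Li et al. (2026) observe that group scaling amplifies small differences between fractional rewards. Theorems 3 and 5 quantify the cost of fine reward levels for generalization, and they allow a zero stabilizer.

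Tang et al. (2026) and Zhu et al. (2026) give PAC-Bayes bounds for RL post-training that separate prompt noise from rollout noise. Their objectives do not involve group-relative advantages.

### 2.2 PAC-Bayes Bounds for Dependent Data

Karagulyan & Alquier (2026) and Banerjee & Alquier (2026) treat sums of bounded losses along Markov and regenerative processes. They also address unknown dependence parameters, which we do not. Zitouni et al. (2026) obtain a bound for reinforcement learning from bounded differences.

The closest result in form to Theorem 2 is the Efron–Stein PAC-Bayes inequality of Kuzborskij & Szepesvári (2019). It covers nonlinear functions of independent data, through a variance proxy that must then be bounded in each application. Like them, we use the Gaussian mixture argument of de la Peña, Klass & Lai (2004). The passage to all iterations is the usual supermartingale argument (Chugg et al., 2023).

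### 2.3 Transport Inequalities

Our probabilistic tool comes from the weak transport inequalities of Marton (1996) and Samson (2000), combined with blocking as in Paulin (2015). See also Wintenberger (2015). We claim no novelty for this tool. Our contributions are Lemma 1, which makes it applicable to GRPO, the resulting rates, and the lower bounds.

## 3 Preliminaries

### 3.1 Markov Sampling and Mixing Time

The batch is a Markov chain $Z_1,\dots,Z_N$ on standard Borel spaces, not necessarily stationary or homogeneous. Each $Z_i$ records a trajectory, its return $R_i$, and possibly hidden variables.

**Definition 1 (Mixing time).** The chain has mixing time at most $t_{\rm mix}\in\{1,2,\dots\}$ if, for all $i\le N-t_{\rm mix}$ and all $z,z'$,

$$\mathrm{TV}\big(\mathrm{Law}(Z_{i+t_{\rm mix}}\mid Z_i=z),\ \mathrm{Law}(Z_{i+t_{\rm mix}}\mid Z_i=z')\big)\le\tfrac14 .$$

We set $T=9t_{\rm mix}$. If the $Z_i$ are independent, we set $t_{\rm mix}=T=1$.

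Dependence inside a trajectory is unrestricted. In particular, ordinary GRPO has $T=1$ conditionally on its prompts. To average over i.i.d. prompts as well, include the prompt in $Z_i$ and take $t_{\rm mix}=G$.

### 3.2 Groups and Advantages

Groups consist of $G$ consecutive trajectories, indexed by $(g,i)$. An *advantage rule* maps a group's returns $R\in\mathcal R^G$, where $\mathcal R\subseteq\mathbb R$, to a vector $A\in\mathbb R^G$. Let $\bar R$ be the group mean and $s^2=G^{-1}\sum_i(R_i-\bar R)^2$. The two main rules are

$$\text{centred: } A_i=R_i-\bar R,\qquad\qquad\text{standardized: } A_i=\frac{R_i-\bar R}{s+\rho},$$

with stabilizer $\rho\ge0$ and $0/0=0$. Suppose $\mathcal R$ has diameter at most $B$ and distinct points of $\mathcal R$ are at least $\Delta\ge0$ apart. The *resolution* is

$$\kappa=\frac{B}{\max(\Delta,2\rho)}\in(0,\infty].$$

### 3.3 The GRPO Objective

Let $r_t(\theta)=\pi_\theta(a_t\mid s_t)/\pi_{\theta_{\rm old}}(a_t\mid s_t)$, and let $\varepsilon\in(0,1]$ be the clipping threshold. Token weights $c_t\ge0$ equal $1$ in [CG] and the inverse response length in Shao et al. (2024). The empirical surrogate is

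$$\widehat J(\theta)=\frac1N\sum_{g,i}\sum_t c_t\Big[\min\big(r_{g,i,t}A_{g,i},\ \mathrm{clip}(r_{g,i,t},1-\varepsilon,1+\varepsilon)A_{g,i}\big)-A_{g,i}\Big].$$

The subtracted term does not depend on $\theta$. For either rule above, it sums to zero when all trajectories have the same total weight. We omit the KL penalty of [CG], which is deterministic and cancels from

$$\mathrm{gap}(\theta)=|\widehat J(\theta)-\widetilde J(\theta)|,\qquad \widetilde J(\theta)=\mathbb E\widehat J(\theta).$$

For each trajectory define the following sums, which we assume converge:

$$S^\pm(\theta)=\sum_tc_t\min\{\pm(r_t(\theta)-1),\varepsilon\},\qquad W(\theta)=\max(|S^+|,|S^-|).$$

Separating the two signs of the advantage gives

$$\widehat J(\theta)=\frac1N\sum_{g,i}\ell(A_{g,i};S_{g,i}),\qquad \ell(a;S)=a_+S^++a_-S^-.\tag{2}$$

The map $\ell(\cdot\,;S)$ is positively homogeneous and $W$-Lipschitz. We say that the *ratio scale is at most $w$* if $W\le w$ everywhere. This holds, for example, under length normalization when $|r_t-1|\le w$.

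## 4 Generalization of GRPO

### 4.1 PAC-Bayes Upper Bounds

#### 4.1.1 Self-normalized Transport Inequality

**Theorem 1 (after Marton and Samson).** Let $F$ and $\alpha_1,\dots,\alpha_N\ge0$ be real functions of the batch such that, for all batches $x,y$,

$$|F(x)-F(y)|\le\sum_{i:\,x_i\ne y_i}\big(\alpha_i(x)+\alpha_i(y)\big).\tag{3}$$

If $\mathcal V\ge\sum_i\alpha_i^2$ and $\mathbb E\mathcal V<\infty$, then $F$ is integrable and, for all $\lambda\in\mathbb R$,

$$\mathbb E\exp\Big(\lambda(F-\mathbb EF)-\tfrac12\lambda^2T(\mathcal V+\mathbb E\mathcal V)\Big)\le1.$$

Appendix A gives a proof, to fix the constants and the two-sided form of (3).

#### 4.1.2 Stability of Group Advantages

**Definition 2.** An advantage rule is *$\Lambda$-stable*, for $\Lambda\ge1$, if whenever $R,R'\in\mathcal R^G$ agree outside a set $I$, their advantages satisfy

$$\sum_{i\notin I}|A_i-A_i'|\le(\Lambda-1)\sum_{i\in I}\big(|A_i|+|A_i'|\big).$$

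**Lemma 1 (Stability).** The following hold for every $G$.

1. The centred rule is $2$-stable on $\mathbb R$.
2. Let returns be binary, with $k$ successes in the group. Any rule $A_i=f_{R_i}(k)$ with $\sum_iA_i=0$ and $f_0,f_1$ nonincreasing is $2$-stable. This includes the standardized rule for every $\rho\ge0$.
3. The standardized rule is $(2+2\kappa)$-stable when $\kappa<\infty$.

The proof is in Appendix B. One trajectory can have influence of order $\sqrt G$, but only if its own advantage is large. Few trajectories can do so at once, since standardized advantages satisfy $\sum_iA_i^2\le G$.

#### 4.1.3 The Main Bound

For a $\Lambda$-stable rule, define the observable variance proxy

$$\widehat V(\theta)=\frac{\Lambda^2}{N}\sum_g\Big(\max_iW_{g,i}(\theta)\Big)^2\sum_iA_{g,i}^2.\tag{4}$$

For the centred rule one may instead use

$$\widehat V(\theta)=\frac{13}{N}\sum_{g,i}A_{g,i}^2\big(W_{g,i}(\theta)^2+\overline W_g(\theta)^2\big),\tag{5}$$

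where $\overline W_g$ is the group average of $W$. In either case put $V(\theta)=\mathbb E\widehat V(\theta)$.

**Theorem 2 (PAC-Bayes bound for GRPO).** Fix a prior $\Pi$ and one of these proxies. With probability at least $1-\delta$, for all $Q$ simultaneously,

$$\mathbb E_{\theta\sim Q}\,\mathrm{gap}(\theta)\le2\sqrt{\frac{T\;\mathbb E_{\theta\sim Q}[\widehat V(\theta)+2V(\theta)]\;\big(\mathrm{KL}+\frac13+\ln\frac1\delta\big)}{N}}.$$

The proof is in Appendix C. The bound is understood to be void if $\mathbb E_QV$ or $\mathrm{KL}$ is infinite. Its variance factor involves only policies charged by $Q$, and it vanishes at $\theta_{\rm old}$.

**Corollary 1 (Centred advantages).** Suppose the ratio scale is at most $w$. Suppose also that there are constants $\mu_g$ with $|R_{g,i}-\mu_g|\le B$ and $N^{-1}\sum_{g,i}\mathbb E(R_{g,i}-\mu_g)^2\le\sigma_R^2$. With probability at least $1-\delta$, for all $Q$,

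$$\mathbb E_Q\,\mathrm{gap}\le13\,w\sigma_R\sqrt{\frac{T(\mathrm{KL}+L)}{N}}+\frac{4wBTL}{N}.$$

The proof is in Appendix D. Compared with (1), the Rademacher term is gone and $B$ no longer multiplies $\mathrm{KL}$. Our numerical constants are larger. Our bound also contains the ratio scale $w$, and a factor $T$ in the last term. Appendix H shows that neither can be omitted, so (1) needs correction on both points.

#### 4.1.4 Standardized Advantages

**Theorem 3 (Standardized advantages).** Suppose the ratio scale is at most $w$ and the resolution is $\kappa\le\infty$. With probability at least $1-\delta$, for all $Q$,

$$\mathbb E_Q\,\mathrm{gap}\lesssim w\min\Bigg\{1,\sqrt{\frac{t_{\rm mix}(\mathrm{KL}+L)+\min(\kappa^2t_{\rm mix},G)\big(\min(\mathrm{KL},M)+L\big)}{N}}\Bigg\}.$$

For binary returns, with probability at least $1-\delta$, for all $Q$,

$$\mathbb E_Q\,\mathrm{gap}\le7w\sqrt{T(\mathrm{KL}+L)/N}.$$

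The proof is in Appendix E. To interpret the rate, take independent rollouts, $\kappa\ge1$ and fixed $\delta$. While the posterior uses at most one nat per group, the effective sample size is $N/\min(\kappa^2,G)$. Beyond that point the cost of standardization stops growing. The effective sample size returns to $N$ once $\mathrm{KL}\ge\kappa^2M$.

**Remark 1 ($\beta$-mixing).** The hypothesis in [CG] is $\beta(k)\le e^{-k/t_\beta}$, which is weaker than Definition 1. For a stationary chain $(Z_i)$ satisfying it, Corollary 1 and Theorem 3 hold with $t_{\rm mix}=2\lceil t_\beta\ln(N^3/\delta)\rceil$ and confidence $1-2\delta$. In Corollary 1, replace $\sigma_R$ by $\sigma_R+B/N$ and add $2wB/N^2$. In Theorem 3, add $2w/N^2$. See Appendix F.

#### 4.1.5 Dependence on the Horizon

For unnormalized token sums, the variance factor is controlled by a divergence between policies, whatever the number of tokens.

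**Lemma 2.** Suppose actions are drawn from $\pi_{\theta_{\rm old}}$ given the past, $\pi_\theta\ll\pi_{\theta_{\rm old}}$, and the weights $c_t\in[0,1]$ are predictable. Put $D=\sum_t\chi^2\big(\pi_\theta(\cdot\mid s_t)\,\|\,\pi_{\theta_{\rm old}}(\cdot\mid s_t)\big)$. Then

$$\mathbb EW^2\le4\,\mathbb ED+\frac{\mathbb ED^2}{4\varepsilon^2}.$$

The proof is in Appendix F. For returns in an interval of length $B$, the proxy (5) has $V\le26B^2\max_i\mathbb EW_i^2$. So for independent episodes, neither the horizon nor the mixing time of the underlying MDP appears in this bound on $V$.

### 4.2 Sequential Multi-Iteration Generalization

Let $\mathcal F_{k-1}$ contain everything known before batch $k$ is drawn, including its size $N_k$, the behaviour policy and a prior $\Pi_k$. Assume that Definition 1 holds conditionally on $\mathcal F_{k-1}$, with a common $T$. Define $\mathrm{gap}_k$ and $V_k$ by conditional expectations.

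**Theorem 4 (All iterations at once).** With probability at least $1-\delta$, for all $K\ge1$ and all $Q_1,\dots,Q_K$,

$$\frac1n\sum_{k=1}^KN_k\,\mathbb E_{Q_k}\mathrm{gap}_k\le2\sqrt{\frac{T\,\overline V}{n}\Big(\sum_{k=1}^K\mathrm{KL}(Q_k\|\Pi_k)+\frac K3+\ln\frac1\delta\Big)},$$

where $n=\sum_{k\le K}N_k$ and $\overline V=n^{-1}\sum_{k\le K}N_k\,\mathbb E_{Q_k}[\widehat V_k+2V_k]$.

The proof is in Appendix C. For an adapted sequence of posteriors, taking $\Pi_k=Q_{k-1}$ gives the posterior path length of [CG]. The number of iterations may be chosen after seeing the data. A term of order $K$ is necessary, although Theorem 8 of [CG] has none (Appendix H).

### 4.3 Matching Lower Bounds

Let $N,G,t,d$ be powers of two with $2\le G\le N$ and $1\le t\le N$, and let $0<w\le\varepsilon$. Consider all sampling processes with mixing time at most $t$, and all classes of at most $2^d$ policies with ratio scale at most $w$. Define two suprema of $\mathbb E\max_\theta\mathrm{gap}(\theta)$ over these:

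- $\Gamma_{\rm cen}$, for the centred rule with $N^{-1}\sum_{g,i}\mathbb E(R_{g,i}-\mu_g)^2\le\sigma_R^2$ for some constants $\mu_g$;
- $\Gamma_{\rm std}$, for the standardized rule with $\rho=0$ and resolution at most $\kappa$, where $\kappa\ge1$.

**Theorem 5 (Optimal rates).**

$$\Gamma_{\rm cen}\asymp w\sigma_R\min\Big\{1,\sqrt{\frac{td}{N}}\Big\},\qquad
\Gamma_{\rm std}\asymp w\min\Big\{1,\sqrt{\frac{td+\min(\kappa^2t,G)\min(d,M)}{N}}\Big\}.$$

The lower bounds also hold with a universal positive probability.

The proof is in Appendix G. It uses one-step episodes with two actions and at most three reward levels. When $t=1$, the rollouts in each group are i.i.d. given the prompt.

A point mass has $\mathrm{KL}\le d\ln2$ against the uniform prior. Hence, at a small fixed $\delta$, Theorem 3 and the first term of Corollary 1 can be improved only in their constants. We make no claim of optimality as $\delta\to0$.

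## 5 Conclusion

Group-relative advantages are stable in a sense strong enough to give sub-Gaussian PAC-Bayes bounds under Markov sampling. This removes the capacity term from the GRPO generalization bound and determines the worst-case statistical cost of standardization. The results concern the surrogate, so a guarantee on the true return needs a separate policy-improvement inequality.

## References

[CG] Anonymous. On computation and generalization of group relative policy optimization. Manuscript under double-blind review.

I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119, 2026.

B. Chugg, H. Wang, and A. Ramdas. A unified recipe for deriving (time-uniform) PAC-Bayes bounds. *JMLR*, 24, 2023.

V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32, 2004.

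V. Karagulyan and P. Alquier. Empirical PAC-Bayes bounds for Markov chains. *AISTATS*, 2026.

I. Kuzborskij and C. Szepesvári. Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

X. Li et al. Many right answers, one training example: removing responder noise from GRPO for LLM recommenders. arXiv:2610.17771, 2026.

K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 6, 1996.

K. Panaganti et al. Group distributionally robust optimization-driven reinforcement learning for LLM reasoning. arXiv:2601.19280, 2026.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20, 2015.

P.-M. Samson. Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.*, 28, 2000.

Z. Shao et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

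K. Tang, Y. Chen, and F. He. Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765, 2026.

O. Wintenberger. Weak transport inequalities and applications to exponential and oracle inequalities. *Electron. J. Probab.*, 20, 2015.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 1994.

H. Zhou et al. Demystifying group relative policy optimization: its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

Y. Zhu, R. Alur, and D. Kang. Non-vacuous generalization bounds for reinforcement learning with verifiable rewards. arXiv:2607.14506, 2026.

A. Zitouni et al. PAC-Bayesian reinforcement learning trains generalizable policies. *ICML*, 2026.

# Appendix

## A Proof of Theorem 1

Fixing $y$ in (3) shows that $F$ is square integrable. Let $P$ be the law of the batch, and let $\nu$ have bounded density with respect to $P$. Cut the batch into $n$ blocks of length $t_{\rm mix}$, the last possibly shorter.

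Put $\gamma_0=1$ and $\gamma_j=2^{1-j}$ for $j\ge1$. In the independent case put $\gamma_j=0$ for $j\ge1$ instead. In both cases $t_{\rm mix}(\sum_j\gamma_j)^2=T$.

**Step 1: coupling two continuations.** Take two values $u,v$ of block $k$. Their continuations under $P$ can be coupled so that they differ in block $k+j$ with probability at most $\gamma_j^2\mathbf 1\{u\ne v\}$.

To do so, couple the successive block endpoints maximally and fill in each block from its conditional law. Use identical blocks once the endpoints have met. By Definition 1, each attempt to meet fails with probability at most $1/4$. In the independent case, use identical continuations from the start.

**Step 2: changing one block.** Let $\nu_k$ draw the first $k$ blocks from $\nu$ and the rest from the kernels of $P$, so that $\nu_0=P$ and $\nu_n=\nu$. Couple $Y^{k-1}\sim\nu_{k-1}$ with $Y^k\sim\nu_k$ as follows. They share their first $k-1$ blocks $h$. Their $k$-th blocks $(u,v)$ form a maximal coupling of $p=P(\cdot\mid h)$ and $q=\nu(\cdot\mid h)$. They then continue as in Step 1.

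Let $f=dq/dp$. Given $(h,u,v)$, the law of each continuation depends only on its own $k$-th block. Hence

$$\mathbb P(u\ne v\mid Y^{k-1})=(1-f(u))_+=:\pi,\qquad \mathbb P(u\ne v\mid Y^k)=(1-1/f(v))_+=:\pi'.$$

Set $a_k^2=\mathbb E\pi^2$ and $b_k^2=\mathbb E\pi'^2$. Taylor's theorem gives $(f-1)^2/\max(1,f)\le2(f\ln f-f+1)$. Therefore $a_k^2+b_k^2\le2\,\mathbb E\,\mathrm{KL}(q\|p)$, and the chain rule yields

$$\|a\|_2^2+\|b\|_2^2\le2\,\mathrm{KL}(\nu\|P).$$

Let $E_{k,j}\subseteq\{u\neq v\}$ be the event that $Y^{k-1}$ and $Y^k$ differ in block $k+j$. The variable $\mathbb P(E_{k,j}\mid Y^{k-1})$ is at most $\pi$, and its mean given $(h,u)$ is at most $\gamma_j^2\pi$. So its $L^2$ norm is at most $\gamma_ja_k$. In the same way, $\|\mathbb P(E_{k,j}\mid Y^k)\|_2\le\gamma_jb_k$.

**Step 3: gluing.** Glue these couplings into a Markov sequence $Y^0,\dots,Y^n$. Let $E_l$ be the event that $Y^0$ and $Y^n$ differ in block $l$, so that $E_l\subseteq\bigcup_{k\le l}E_{k,l-k}$. The Markov property in both directions and Jensen's inequality give

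$$\|\mathbb P(E_l\mid Y^0)\|_2\le\sum_{k\le l}\gamma_{l-k}a_k,\qquad \|\mathbb P(E_l\mid Y^n)\|_2\le\sum_{k\le l}\gamma_{l-k}b_k.$$

Let $\beta_l$ be the sum of the $\alpha_i$ in block $l$, so that $\sum_l\beta_l^2\le t_{\rm mix}\mathcal V$. By (3), Cauchy–Schwarz and Young's convolution inequality,

$$\begin{aligned}|\mathbb E_\nu F-\mathbb E_PF|&\le\sum_l\mathbb E\big[(\beta_l(Y^0)+\beta_l(Y^n))\mathbf 1_{E_l}\big]\\&\le\sqrt{T\,\mathbb E_P\mathcal V}\,\|a\|_2+\sqrt{T\,\mathbb E_\nu\mathcal V}\,\|b\|_2\\&\le\sqrt{2T(\mathbb E_P\mathcal V+\mathbb E_\nu\mathcal V)\,\mathrm{KL}(\nu\|P)}.\end{aligned}$$

**Step 4: duality.** Let $H$ be the exponent in the theorem. Step 3 and the AM–GM inequality give $\mathbb E_\nu H\le\mathrm{KL}(\nu\|P)$. Taking $d\nu/dP\propto e^{\min(H,m)}$ shows that $\mathbb E_Pe^{\min(H,m)}\le1$. Let $m\to\infty$. ∎

## B Proof of Lemma 1

Let $U$ be the complement of $I$, which we may assume is nonempty. In all three parts the advantages sum to zero, so

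$$\sum_{j\in U}(A_j-A_j')=-\sum_{i\in I}(A_i-A_i').\tag{6}$$

**Parts 1 and 2.** The differences $A_j-A_j'$, for $j\in U$, all have the same sign. For the centred rule they equal $\bar R'-\bar R$. For a binary rule they equal $f_{R_j}(k)-f_{R_j}(k')$. Taking absolute values in (6) proves $2$-stability.

For the standardized binary rule, put $p=k/G$. Then

$$f_1(k)=\Big(\sqrt{\tfrac p{1-p}}+\tfrac\rho{1-p}\Big)^{-1},\qquad f_0(k)=-\Big(\sqrt{\tfrac{1-p}p}+\tfrac\rho p\Big)^{-1},$$

with $f_1(G)=f_0(0)=0$. Both are nonincreasing on their domains.

**Part 3.** Let $m$ be the mean of the common returns on $U$, and put $e_j=R_j-m$ for $j\in U$. On $U$ we have $A_j=e_j/(s+\rho)+a$, where $a$ is the mean of $A$ over $U$. The same holds for $A'$, with $s'$ and $a'$. Equation (6) bounds $|U||a-a'|$, so

$$\sum_{j\in U}|A_j-A_j'|\le\sum_{i\in I}(|A_i|+|A_i'|)+E,\qquad E=\|e\|_1\Big|\frac1{s+\rho}-\frac1{s'+\rho}\Big|.$$

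If $e=0$, the term $E$ is absent. Otherwise $s,s'>0$, and by symmetry we may assume $s\le s'$. Put $\Sigma=\sum_{i\in I}|A_i'|$. It suffices to prove $E\le2\kappa\Sigma$.

*Step 1: the change of scale.* We have $\|e\|_2^2\le Gs^2$ and

$$Gs'^2=\|e\|_2^2+|U|(m-\bar R')^2+\sum_{i\in I}(R_i'-\bar R')^2.$$

Also $|U|(m-\bar R')=-\sum_{i\in I}(R_i'-\bar R')$, and all deviations from $\bar R'$ have size at most $B$. So each of the last two terms is at most $B(s'+\rho)\Sigma$. It follows that $G(s'^2-s^2)\le2B(s'+\rho)\Sigma$. Since $s+s'\ge2s$,

$$E\le\frac{B\,\Sigma\,\|e\|_1}{Gs(s+\rho)}.\tag{7}$$

*Step 2: two bounds on $\|e\|_1$.* Cauchy–Schwarz gives $\|e\|_1\le Gs$, so $E\le B\Sigma/\rho$ if $\rho>0$. If $\Delta>0$, every nonzero difference of returns has size at least $\Delta$, and so

$$\|e\|_1\le\frac1{|U|}\sum_{j,k\in U}|R_j-R_k|\le\frac1{\Delta|U|}\sum_{j,k\in U}(R_j-R_k)^2=\frac{2\|e\|_2^2}\Delta\le\frac{2Gs^2}\Delta.$$

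Then (7) gives $E\le2B\Sigma/\Delta$. The smaller of the two bounds is $2\kappa\Sigma$. ∎

## C Proofs of Theorems 2 and 4

**Step 1: the weights.** Fix $\theta$. We show that $F=N\widehat J(\theta)$ satisfies (3) with $\sum_i\alpha_i^2\le N\widehat V(\theta)$. It suffices to compare two versions of one group.

Let $I$ be the set of positions where the versions differ, and let $U$ be its complement. By (2), the group's contribution to $F$ changes by at most

$$\sum_{i\in I}(W_i|A_i|+W_i'|A_i'|)+\sum_{j\in U}W_j|A_j-A_j'|.\tag{8}$$

For $j\in U$ we have $W_j=W_j'\le\min(\max_iW_i,\max_iW_i')$. Stability therefore gives (3) with $\alpha_i=\Lambda|A_i|\max_jW_j$, which yields (4).

For (5), consider the centred rule and the last sum in (8). If $|U|\ge G/2$, then by (6) this sum is at most

$$\Big(\frac1{|U|}\sum_{j\in U}W_j\Big)\sum_{i\in I}(|A_i|+|A_i'|)\le2\min(\overline W,\overline W')\sum_{i\in I}(|A_i|+|A_i'|).$$

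Otherwise $2|I|/G>1$, and the sum is at most $\frac{2|I|}G\sum_j(W_j|A_j|+W_j'|A_j'|)$. So (3) holds with

$$\alpha_i=W_i|A_i|+2\overline W|A_i|+\frac2G\sum_jW_j|A_j|.$$

Writing $WA$ for the coordinatewise product, $\|\alpha\|_2\le3\|WA\|_2+2\overline W\|A\|_2$. The inequality $(3x+2y)^2\le13(x^2+y^2)$ gives (5).

**Step 2: mixing over $\lambda$.** Suppose $0<V<\infty$. Put $X=N(\widehat J-\widetilde J)$, $Y=TN(\widehat V+V)$ and $y=TNV$. Integrating Theorem 1 over $\lambda\sim\mathcal N(0,1/y)$ gives

$$\mathbb E\Big[\sqrt{\tfrac y{Y+y}}\ \exp\Big(\frac{X^2}{2(Y+y)}\Big)\Big]\le1.$$

Define

$$\Phi(\theta)=\frac{X^2}{4(Y+y)}=\frac{N\,\mathrm{gap}(\theta)^2}{4T(\widehat V+2V)}.$$

By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb Ee^{\Phi}\le\big(\mathbb E\sqrt{(Y+y)/y}\big)^{1/2}\le3^{1/4}<e^{1/3}.$$

Set $\Phi=0$ when $V\in\{0,\infty\}$. If $V(\theta)=0$, then $\mathrm{gap}(\theta)=0$ almost surely. By Fubini's theorem, almost surely this holds for prior-almost every such $\theta$. That is enough for posteriors with finite KL.

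**Step 3: change of measure.** Apply Step 2 conditionally at each iteration. Then

$$\prod_{k\le K}e^{-1/3}\,\mathbb E_{\theta\sim\Pi_k}e^{\Phi_k(\theta)}$$

is a nonnegative supermartingale starting from $1$. By Ville's inequality, it stays below $1/\delta$ for all $K$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|\Pi)+\ln\mathbb E_\Pi e^\Phi$ gives

$$\sum_{k\le K}\mathbb E_{Q_k}\Phi_k\le\sum_{k\le K}\mathrm{KL}(Q_k\|\Pi_k)+\frac K3+\ln\frac1\delta.$$

Now $N_k\,\mathrm{gap}_k=\sqrt{4TN_k(\widehat V_k+2V_k)}\,\sqrt{\Phi_k}$. Cauchy–Schwarz over $(k,\theta)$ proves Theorem 4. Theorem 2 is the case $K=1$. ∎

## D Proof of Corollary 1

The case $\sigma_R=0$ is trivial, so assume $\sigma_R>0$.

**Step 1: nonnegative sums.** Let $F=\sum_if_i(Z_i)$ with $0\le f_i\le h$. Apply Theorem 1 with $\alpha_i=f_i$, $\mathcal V=hF$ and $\lambda=1/(Th)$. By Markov's inequality, with probability at least $1-e^{-L}$,

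$$F\le3\,\mathbb EF+2ThL.\tag{9}$$

**Step 2: a truncation that does not depend on $Q$.** Put $b=\sigma_R\sqrt{N/(TL)}$ and $R^\circ=\mu_g+\mathrm{clip}(R-\mu_g,-b,b)$. Then $|R-R^\circ|\le\min\{B,(R-\mu_g)^2/(4b)\}$. Two applications of (9) show that, with probability at least $1-2\delta/5$,

$$\frac1N\sum|R-R^\circ|\le\frac{3\sigma_R^2}{4b}+\frac{2TBL}N,\qquad \frac1N\sum(R^\circ-\mu_g)^2\le5\sigma_R^2.$$

Let $\widehat J^\circ$ and $\mathrm{gap}^\circ$ be computed from the truncated returns. Centring has norm at most $2$ on $\ell^1$, so $|\widehat J-\widehat J^\circ|\le\frac{2w}N\sum|R-R^\circ|$ for every $\theta$. Using this both on the sample and in expectation,

$$\mathrm{gap}\le\mathrm{gap}^\circ+2w\sigma_R\sqrt{TL/N}+4wBTL/N.$$

**Step 3: the truncated problem.** On the same event, its proxy (4) satisfies $\widehat V\le20w^2\sigma_R^2$ and $V\le4w^2\sigma_R^2$. Theorem 2 with failure probability $\delta/2$ gives

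$$\mathbb E_Q\,\mathrm{gap}^\circ\le2\sqrt{28}\,w\sigma_R\sqrt{T(\mathrm{KL}+L)/N}.$$

Since $2\sqrt{28}+2<13$, the claim follows. ∎

## E Proof of Theorem 3

Write $C=\mathrm{KL}+L$ and $t=t_{\rm mix}$. Every group has $\sum_iA_i^2\le G$, so $\mathrm{gap}\le2w$. We prove three further bounds. Steps 1 and 3 are needed only when $\kappa<\infty$.

**Step 1: stability.** The proxy (4) is at most $\Lambda^2w^2$. Theorem 2 therefore gives

$$\mathbb E_Q\,\mathrm{gap}\lesssim(1+\kappa)w\sqrt{tC/N}.\tag{10}$$

For binary returns $\Lambda=2$, and the constant in front of $w\sqrt{TC/N}$ is $4\sqrt3<7$.

**Step 2: whole groups.** The $M$ groups form a Markov chain with mixing time at most $1+\lceil t/G\rceil$. For this chain, $N\widehat J$ satisfies (3) with constant weights $wG$. Steps 2 and 3 of Appendix C then apply with $\widehat V=w^2G$, and give

$$\mathbb E_Q\,\mathrm{gap}\lesssim w\sqrt{(G+t)C/N}.\tag{11}$$

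**Step 3: freezing the denominators.** The standard deviations $s_g$ do not depend on $\theta$, so we can control them without paying $\mathrm{KL}$.

Let $A^0$ denote the standardized advantages with $\rho=0$. For two versions of a group, $Gs=\langle A^0,R\rangle$, and $Gs'\ge\langle A^0,R'\rangle$ by Cauchy–Schwarz. Thus $s-s'\le\frac BG\sum_{i\in I}|A_i^0|$.

For $u\in\mathbb R^M$, the function $\sum_gu_gs_g$ therefore satisfies (3) with $\sum\alpha_i^2\le B^2\|u\|_2^2/G$. Put $\xi_g=s_g-\mathbb Es_g$ and $v=2TB^2/G$. Theorem 1 gives $\mathbb Ee^{\langle u,\xi\rangle}\le e^{v\|u\|_2^2/2}$. Integrating over $u\sim\mathcal N(0,I_M/(2v))$,

$$\mathbb E\exp\big(\|\xi\|_2^2/(4v)\big)\le2^{M/2}.$$

Put $h=B\sqrt{T(M+L)/N}$ and $H=\|\xi\|_2^2/(Mh^2)$. By Jensen's inequality $\mathbb EH\le8$. By Markov's inequality $H\le8$ with probability at least $1-e^{-L}$.

Define the constants $m_g=\mathbb Es_g+h$. Then

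$$\frac1M\sum_g\frac{s_g^2}{m_g^2}\le2+2H,\qquad\frac1M\sum_g(s_g-m_g)^2\le h^2(2+2H).\tag{12}$$

Let $\widehat J^\circ$ be the *centred* surrogate for the returns $R_{g,i}/(m_g+\rho)$. By (12), its proxy (4) is at most $4w^2(2+2H)$. On $\{H\le8\}$, Theorem 2 gives $\mathbb E_Q\,\mathrm{gap}^\circ\lesssim w\sqrt{tC/N}$.

As in Appendix B, $G^{-1}\sum_i|R_{g,i}-\bar R_g|\le\min(s_g,2s_g^2/\Delta)$. Groups with $s_g=0$ contribute zero to both surrogates. For the other groups, homogeneity of $\ell$ shows that the two group averages differ by at most

$$w\min\Big(s_g,\frac{2s_g^2}\Delta\Big)\frac{|s_g-m_g|}{(s_g+\rho)(m_g+\rho)}\le\frac{2\kappa w}B\cdot\frac{s_g}{m_g}\,|s_g-m_g|.$$

By Cauchy–Schwarz and (12), $|\widehat J-\widehat J^\circ|\le2\kappa w(h/B)(2+2H)$ for every $\theta$. Using this on the sample and in expectation,

$$\mathbb E_Q\,\mathrm{gap}\lesssim w\sqrt{tC/N}+\kappa w\sqrt{t(M+L)/N}.\tag{13}$$

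**Step 4: combining the bounds.** Give each of the four events above failure probability $\delta/5$.

- If $\mathrm{KL}\le M$, take the smaller of (10) and (11).
- If $\mathrm{KL}>M$ and $\kappa^2t\le G$, use (13).
- Otherwise the square root in the theorem is at least $1$, and $\mathrm{gap}\le2w$ suffices. ∎

## F Proofs of Lemma 2 and Remark 1

**Lemma 2.** Given the past and $s_t$, the variable $x_t=r_t-1$ has mean zero. Its conditional variance $\chi_t^2$ is the $t$-th term of $D$.

The function $\min(\pm x,\varepsilon)=\pm x-(\pm x-\varepsilon)_+$ is $1$-Lipschitz, and $(\pm x-\varepsilon)_+\le x^2/(4\varepsilon)$. So the $t$-th term of $S^\pm$ has conditional variance at most $\chi_t^2$, and conditional mean in $[-\chi_t^2/(4\varepsilon),0]$. The Doob decomposition gives

$$\mathbb E(S^\pm)^2\le2\,\mathbb ED+\mathbb ED^2/(8\varepsilon^2).$$

Add the bounds for the two signs. ∎

**Remark 1.** Let $q=\lceil t_\beta\ln(N^3/\delta)\rceil$ and $n=\lceil N/q\rceil$, extending the chain if needed. By telescoping, as in Yu (1994), the law of $(Z_1,Z_{1+q},\dots,Z_{1+nq})$ is within total variation $n\beta(q)\le\delta/N^2$ of the product of its marginals.

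Draw these $n+1$ points independently instead. Fill in each segment between consecutive points using a fixed version of the original conditional law given its two endpoints. The new batch is within total variation $\delta/N^2$ of the original.

Take as the state at time $i$ the whole segment $(Z_{1+(j-1)q},\dots,Z_{1+jq})$, where $j=\lceil i/q\rceil$. These states form a Markov chain whose $2q$-step kernel does not depend on the starting state. So Corollary 1 and Theorem 3 apply to the new batch with $t_{\rm mix}=2q$.

Returning to the original law changes probabilities by at most $\delta$, and second moments of $R-\mu_g$ by at most $B^2/N^2$. It changes $\widetilde J$ by at most $2\sup|\widehat J|/N^2$. Finally, $|\widehat J|\le wB$ for the centred rule and $|\widehat J|\le w$ for the standardized rule. ∎

## G Proof of Theorem 5

### G.1 Upper Bounds

Use the uniform prior and point-mass posteriors. For $\Gamma_{\rm std}$, integrate the tail bound of Theorem 3.

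For $\Gamma_{\rm cen}$, put $\hat v=N^{-1}\sum A_{g,i}^2$, so that $\mathbb E\hat v\le\sigma_R^2$ and $\widehat V\le4w^2\hat v$. Step 2 of Appendix C gives $\mathbb E\max_\theta\Phi\le d\ln2+\frac13$. By Cauchy–Schwarz, $\Gamma_{\rm cen}\lesssim w\sigma_R\sqrt{td/N}$. Also $|\widehat J|\le w\sqrt{\hat v}$, so $\Gamma_{\rm cen}\le2w\sigma_R$.

### G.2 The Term $td/N$

In both constructions, an episode has one action $a\in\{\pm1\}$, drawn uniformly. The episodes are split into independent *runs* of $t$ consecutive episodes that share a state, so the mixing time is at most $t$. All ratios satisfy $|r-1|\le w\le\varepsilon$, so $\ell(A;S)=A(r-1)$. We will use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{14}$$

Let $n=N/t$ and $d'=\min(d,n)$. Each run draws its state $(j,\zeta)$ uniformly from $\{1,\dots,d'\}\times\{\pm1\}$. The return is $R=\sigma_R\zeta a$. For $\theta\in\{\pm1\}^{d'}$, set $\pi_\theta(a\mid j,\zeta)=(1+w\theta_ja)/2$.

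The returns are i.i.d. uniform on $\{\pm\sigma_R\}$ and independent of the states, and the resolution is $1$. Under either rule $A_iR_i\ge0$, so

$$N\widehat J(\theta)=w\sum_{\text{runs}}\theta_j\,\zeta\sum_{i\in\text{run}}|A_i|,\qquad\widetilde J(\theta)=0.$$

For the centred rule, $\mathbb E|A_i|=\mathbb E[A_iR_i]/\sigma_R=\sigma_R(1-1/G)\ge\sigma_R/2$. For the standardized rule, $s\le\sigma_R$ then gives $\mathbb E|A_i|\ge1/2$.

Let $X_j$ be the sum of $\zeta$ over the runs with label $j$. Then $\mathbb EX_j^2=n/d'$ and $\mathbb EX_j^4\le4(n/d')^2$. By (14), $\mathbb E|X_j|\ge\frac12\sqrt{n/d'}$. Maximize over the signs $\theta_j$ and apply Jensen's inequality conditionally on the states:

$$\mathbb E\max_\theta\mathrm{gap}\ge\frac{wt\,\mathbb E|A_1|}N\sum_j\mathbb E|X_j|\ge\frac{w\,\mathbb E|A_1|}2\min\Big\{1,\sqrt{\frac{td}N}\Big\}.\tag{15}$$

This settles $\Gamma_{\rm cen}$ and gives the first term of $\Gamma_{\rm std}$.

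### G.3 The Resolution Term

Let $m=\min(\kappa,\sqrt{G/t})$, so that $\min(\kappa^2t,G)=m^2t$. Let $m_0\ge3$ be a large universal constant. If $m<m_0$, then (15) already gives the full rate. So assume $m\ge m_0$. Each group then consists of $n=G/t\ge m^2$ runs.

**Step 1: construction.** Let $d'=\min(d,M)$, and assign each of $d'$ prompts to $M/d'$ groups. Each run is a *bonus* run with probability $m^{-2}$.

- In a bonus run, the return is $m$ and every policy is uniform.
- In any other run with prompt $j$, the return is $a$ and $\pi_\theta(a)=(1+w\theta_ja)/2$, where $\theta\in\{\pm1\}^{d'}$.

The returns lie in $\{-1,1,m\}$, so the resolution is $(m+1)/2\le\kappa$.

Within a group, let $Y$ be $m^2$ times the fraction of bonus runs. Let $z$ be $G^{-1}$ times the sum of the non-bonus actions, and put $u=1/m$. Then $\bar R=z+uY$. The group's average contribution to the surrogate is $w\theta_j\varphi$, where

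$$\varphi=\varphi(Y,z,u)=\frac{1-u^2Y-z(z+uY)}{\sqrt{1-u^2Y+Y-(z+uY)^2}}$$

and $0/0=0$. The idea is that rare bonuses perturb the denominator, which rescales all the other advantages together.

**Step 2: anti-concentration in one group.** We have $\mathbb EY=1$, $\varsigma^2:=\operatorname{Var}Y=(m^2-1)/n$, and $\mathbb Ez^2\le1/n$. A $\mathrm{Bin}(n,p)$ variable has kurtosis at most $3+1/(np(1-p))$, which is at most $5$ here.

Let $(Y',z')$ be an independent copy of $(Y,z)$. Then $\mathbb E(Y-Y')^2=2\varsigma^2$ and $\mathbb E(Y-Y')^4\le16\varsigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|Y-Y'|\ge\varsigma)\ge1/16$. Together with the inequalities of Markov and Chebyshev, this shows that with probability at least $1/25$,

$$|Y-Y'|\ge\varsigma,\qquad Y,Y'\le200,\qquad|z|,|z'|\le15/\sqrt n\le15/m.\tag{16}$$

The function $\varphi$ is smooth near the compact set $[0,200]\times\{0\}\times\{0\}$. On that set, $\partial_Y\varphi=-\frac12(1+Y)^{-3/2}$ and $\partial_z\varphi=0$. Put $c=\frac14\,201^{-3/2}$. For $m_0$ large enough, $\partial_Y\varphi\le-c$ and $|\partial_z\varphi|\le1$ throughout $[0,200]\times[-15/m,15/m]\times\{1/m\}$.

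Enlarge $m_0$ so that $\sqrt{m_0^2-1}\ge60/c$. On the event (16),

$$|\varphi-\varphi'|\ge c\varsigma-30/\sqrt n\ge c\varsigma/2.$$

Hence $\mathbb E|\varphi-\mathbb E\varphi|\ge\frac12\mathbb E|\varphi-\varphi'|\gtrsim\varsigma\gtrsim m\sqrt{t/G}$.

**Step 3: summing over groups.** Let $\psi_1,\dots,\psi_k$ be i.i.d. and centred, and let $\epsilon_g$ be independent uniform signs. Symmetrization, Jensen's inequality and (14) give

$$\mathbb E\Big|\sum_g\psi_g\Big|\ge\frac12\,\mathbb E\Big|\sum_g\epsilon_g|\psi_g|\Big|\ge\frac12\,\mathbb E|\psi_1|\;\mathbb E\Big|\sum_g\epsilon_g\Big|\ge\frac{\sqrt k}4\,\mathbb E|\psi_1|.$$

Apply this to each prompt with $k=M/d'$:

$$\mathbb E\max_\theta\mathrm{gap}=\frac wM\sum_{j=1}^{d'}\mathbb E\Big|\sum_{g\text{ with prompt }j}(\varphi_g-\mathbb E\varphi)\Big|\gtrsim w\sqrt{\frac{m^2t\,d'}N}.$$

The larger of this bound and (15) gives the claimed rate for $\Gamma_{\rm std}$.

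### G.4 Constant Probability

In these examples, the second moment of $\max_\theta\mathrm{gap}$ is at most a constant times the square of the claimed rate. For the standardized rule this follows from Theorem 3. For the centred rule it follows from G.1, because $\hat v\le\sigma_R^2$ surely in the construction. Apply the Paley–Zygmund inequality to the example that attains the rate. ∎

## H Three Terms That Cannot Be Omitted

Each example uses a single policy. All KL terms then vanish, and so does the Rademacher complexity under its usual definition without an absolute value. The examples show that the bounds of [CG], read in this way and with $\eta$ fixed, need the corresponding corrections.

**The ratio scale.** Take independent episodes of $H$ uniform actions $a_t\in\{\pm1\}$, with $R=a_1$, $c_t=1$ and $r_t=1+\varepsilon a_t$. Then $N\widehat J=\varepsilon\sum_iA_i\sum_ta_{i,t}$. On the event that some $A_i\ne0$, the gap tends to infinity in probability as $H\to\infty$. The values of $N$, $B$, $\sigma_R$ and $t_{\rm mix}$ stay fixed.

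**The mixing time in the range term.** Take $n=N/t$ independent runs of one-step episodes, with $G$ dividing $t$ and $r=1+wa$. Each run is active with probability $p/n$, where $p\le1/8$. Returns equal $Ba$ in active runs and $0$ otherwise. Then $\sigma_R^2=B^2p/n$ and $\widetilde J\le wBp/n$.

In an active run, $\sum_i|A_i|$ is at most $Bt$ and has mean at least $Bt/2$. So it is at least $Bt/4$ with probability at least $1/3$. Some run is active with probability at least $p/2$, and every run contributes a nonnegative amount to $\widehat J$. Hence $\mathrm{gap}\ge wBt/(8N)$ with probability at least $p/6$.

At $\delta=p/7$, the variance term is of order $(Bt/N)\sqrt{p\ln(1/p)}$, which is negligible in comparison for a small fixed $p$. The range term must therefore grow linearly in $t$.

**The number of iterations.** Repeat the centred construction of G.2 independently, with $t=d=1$, one fixed $\theta$, and batches of size $N_0$. By (15) and the law of large numbers, the average absolute gap converges to a limit of at least $w\sigma_R/(4\sqrt{N_0})$. Without a term of order $K$, the bound in Theorem 4 would converge to zero.
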